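# Robust Ordinal Embedding via Thresholded Tangent Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study ordinal embedding with flawed comparisons. The task is to locate $n$ random points of $\mathbb R^d$, up to a similarity, from answers to the questions "is $j$ or $l$ closer to $i$?". For each anchor $i$, an adversary controls every comparison that involves one of $k\le\alpha n$ chosen items, $m\le\alpha n^2$ further comparisons, and all ties to within $\sigma\le\alpha$. Here $d\ge2$ is fixed and $\alpha$ is a small constant. We give a polynomial-time algorithm that locates every point to within $O(\sigma+(k+m+n^\gamma)/n^2)$, for any fixed $\gamma>0$. We also show that no estimator improves on the order $\sigma+(k+m+1)/n^2$. Thus an outlying dissimilarity, which can falsify about $n$ comparisons, costs no more than one flawed comparison. In particular, a constant fraction of outliers in every ranking leaves an optimal error of order $1/n$.

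## 1 Introduction

Ordinal embedding, or non-metric multi-dimensional scaling (MDS), recovers points from comparisons of their distances [15, 13]. It is used in psychometrics, crowdsourcing and representation learning, where dissimilarities are known only through their order.

Such data contain gross errors. A respondent who misjudges one pair of items puts an item in the wrong place of a ranking, and many comparisons become false at once. The effect of outliers on MDS is an old concern [16], and the closing discussion of Arias-Castro [2] asks how many flawed comparisons ordinal embedding can tolerate. We answer this question for adversarial errors and random points.

For exact comparisons, consistency was proved in [12, 2]; the spherical setting is treated in [5]. For $n$ uniform points, the bounds of [2] are $(\log n/n)^{1/d}$ from quadruple comparisons and $(\log n/n)^{1/(2d)}$ from triplets. Ellenberg and Jain [8] determine the worst-case rate on the line. For random points they give an obstruction near $n^{-2}$, and experiments suggesting that this is the true rate. Noisy triplets are handled in [11, 10], where the errors are independent and follow a known link function. For adversarial errors, [9] gives an approximation algorithm on the line and [3] proves conditional hardness of approximation. Both concern the fraction of satisfied comparisons. When numerical distances are observed, Deng and Wang [6] recover the points exactly despite a small fraction of outliers in each row. Their argument uses the low rank of the squared distance matrix, which an unknown monotone transformation destroys. We know of no published guarantee of vanishing error from ordinal data with a constant fraction of adversarial outliers.

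Our algorithm discards comparisons with a geometrically decreasing threshold and fits the rest in a tangent space. This scheme comes from nonconvex robust PCA [14, 4], and its analysis by induction on the row-wise error follows [6]. The fit uses the hinge loss, as in [1]. The main new ingredient is a row-wise rigidity property of the nearly isosceles triangles in a random point set. Our contributions are as follows.

- We prove linear convergence, uniformly over all points, to an error $O(\sigma+(k+m+n^\gamma)/n^2)$. The algorithm does not need to know $k$, $m$ or $\sigma$.
- We prove a lower bound of order $\sigma+(k+m+1)/n^2$. The two bounds match up to a constant whenever $k+m\ge n^\gamma$ for some fixed $\gamma>0$, and up to an arbitrarily small power of $n$ otherwise.

### 1.1 Problem Formulation and Assumptions

**Notations.** The Euclidean norm is $|\cdot|$, and $u_+=\max\{u,0\}$. For a matrix, $\|\cdot\|_2$, $\|\cdot\|_\infty$ and $\|\cdot\|_{2,\infty}$ are the spectral norm, the largest absolute entry and the largest row norm. Let $J=I-\frac1n\mathbf 1\mathbf 1^T$. A number is *dyadic* if it is an integer power of two.

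A *similarity* of ratio $\lambda>0$ is a map $g(x)=\lambda Ox+x_0$ with $O$ orthogonal. It acts on matrices row by row. An *infinitesimal similarity* is a field $v(x)=v_0+(\lambda I+W)x$ with $\lambda\in\mathbb R$ and $W^T=-W$.

**Assumption 1.** The set $\Omega\subset\mathbb R^d$, $d\ge2$, is compact and convex, with nonempty interior and diameter $1$. The points $x_1,x_2,\dots$ are independent with law $\mu$. The density $p$ of $\mu$ vanishes outside $\Omega$ and lies between two positive constants on $\Omega$.

Positive constants $c,C$ depend only on $\mu$ unless indicated otherwise. A statement holds *eventually* if, almost surely, it holds for all sufficiently large $n$.

Let $X\in\mathbb R^{n\times d}$ have rows $x_1,\dots,x_n$, and put $d_{ij}=|x_i-x_j|$. For each anchor $i$ and each pair $\{j,l\}$ of other items we receive one answer, $j\prec_i l$ or $l\prec_i j$. The answers need not be transitive. The answer $j\prec_i l$ is *flawed* if $d_{ij}>d_{il}+\sigma$.

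**Assumption 2.** For every $i$ there is a set $O_i$ of at most $k$ items such that at most $m$ flawed answers with anchor $i$ involve no item of $O_i$.

The answers may depend on $X$ in any way. An important example is a dissimilarity matrix
$$
D_{ij}=\phi_i(d_{ij}+e_{ij})+S_{ij}.
$$
Here the $\phi_i$ are unknown strictly increasing functions, $|e_{ij}|\le\sigma/2$, and $S$ has at most $k$ nonzero entries per row. Comparing entries within rows gives Assumption 2 with $m=0$. No condition on the columns of $S$ is needed.

The error of an estimate $Y\in\mathbb R^{n\times d}$ is
$$
\operatorname{err}(Y)=\inf_{g\text{ similarity}}\|g(Y)-X\|_{2,\infty}.
$$

## 2 Algorithm

Define $f(a,b,b')=|a-b|^2-|a-b'|^2$, and write $f_{ijl}(Y)=f(y_i,y_j,y_l)$.

> **Algorithm 1: Ordinal Embedding via Thresholded Tangent Steps**
>
> **Inputs:** the answers, the dimension $d$, and constants $\zeta,q,\delta_0\in(0,1)$.
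>
> **Initialization:** compute $Y^0$ by (I1)–(I3).
>
> **For** $t=0,1,2,\dots$, with $\delta_t=\delta_02^{-t}$:
>
> 1. $Q_i^t=\{(j,l):\ j\prec_i l,\ |f_{ijl}(Y^t)|\le50\delta_t\}$.
> 2. $L_i^t(Z)=\sum_{(j,l)\in Q_i^t}\big[f_{ijl}(Z)-f_{ijl}(Z-Y^t)\big]_+$.
> 3. $Y^{t+1}$ minimizes $\max_iL_i^t(Z)$ subject to $\|Z-Y^t\|_\infty\le\delta_t$.

The initialization has three steps. It combines neighborhood smoothing [19], chains with monotone step lengths [2, Lemma 4], and classical MDS on path lengths [17].

**(I1) Ranks.** Put $R_{ij}=\frac1n\#\{l:l\prec_i j\}$ and $R_{ii}=0$. Let $V_j$ consist of the $\lceil\zeta n\rceil$ indices $j'$ with the smallest values of $\rho_{jj'}=\frac1n\sum_l|R_{jl}-R_{j'l}|$. Let $\widehat R_{ij}$ be the average of $R_{ij'}$ over $j'\in V_j$.

**(I2) Hop counts.** Put $N_{ii}=0$. For $j\ne i$, let $N_{ij}$ be the least length $N$ of a chain $i=i_0,\dots,i_N=j$ with
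$$
\widehat R_{i_0i_1}\le q,\qquad \widehat R_{i_ui_{u+1}}\le\widehat R_{i_ui_{u-1}}\quad(1\le u<N).
$$

**(I3) Classical MDS.** Choose $z$ maximizing $N_{1z}$, and set
$$
w_i=\frac{N_{1i}/N_{1z}+N_{zi}/N_{z1}}{N_{i1}+N_{iz}},\qquad \widehat D_{ij}=w_iN_{ij}\,w_jN_{ji}.
$$
Let $Y^0=U\Lambda^{1/2}$, where $(U,\Lambda)$ are the top $d$ eigenpairs of $-\frac12J\widehat DJ$.

Step (I2) is a breadth-first search on ordered pairs. In the loop, the expression in brackets is affine in $Z$. It replaces $ZZ^T$ by $Y^tZ^T+Z(Y^t)^T-Y^t(Y^t)^T$, which lies in the tangent space at the current Gram matrix. Each iteration is therefore a linear program with $O(n^3)$ variables and constraints. By the following theorem, $\lceil2\log_2n\rceil$ iterations suffice.

**Theorem 1.** *Under Assumption 1, there are positive constants $\alpha,\zeta,q,\delta_0$, depending only on $\mu$, with the following property. For every $\gamma\in(0,\frac12]$ there is $C_\gamma$ such that, eventually,*
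$$
\operatorname{err}(Y^t)\le 2\delta_02^{-t}+C_\gamma\Big(\sigma+\frac{k+m+n^\gamma}{n^2}\Big)\qquad\text{for all }t\ge0.
$$
*This holds simultaneously for all $k\le\alpha n$, $m\le\alpha n^2$, $\sigma\le\alpha$ and all answers satisfying Assumption 2.*

**Remark 1.** Take $k=\lfloor\alpha n\rfloor$ and $m=\sigma=0$. A constant fraction of all answers may then be false, yet the error is $O(1/n)$. This is smaller than the bounds of [2] for exact data. Those bounds apply to every exact embedding and to deterministic point sets, whereas Theorem 1 concerns one estimator and random points.

**Proposition 1.** *Under Assumption 1, for every $\epsilon\in(0,1)$ there is $c_\epsilon>0$ with the following property. Let $n\ge d+2$, let $k\le n$ and $m\le n^2$ be nonnegative integers, and let $\sigma\in[0,1]$. There is a randomized adversary obeying Assumption 2 against which every estimator $Y$ satisfies*
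$$
\mathbb P\Big(\operatorname{err}(Y)\ge c_\epsilon\Big(\sigma+\frac{k+m+1}{n^2}\Big)\Big)\ge1-\epsilon .
$$

**Remark 2.** For $k\le\alpha n$, consistent recovery is therefore possible exactly when $m=o(n^2)$ and $\sigma=o(1)$.

Some restriction on $k/n$ is necessary. Let $\mu$ be uniform on a centered ball, let $4\mid n$, and obtain $X'$ by negating the first half of the points. Each anchor ranks its own half identically in $X$ and $X'$. Split the other half into equal parts $O_i$ and $O_i'$. Answer pairs avoiding $O_i$ according to $X$, and pairs avoiding $O_i'$ according to $X'$. These answers satisfy Assumption 2 for both configurations with $k=n/4$.

## 3 Proofs

Section 3.1 states the auxiliary results, which are proved in the Appendix. Theorem 1 is proved in Sections 3.2 and 3.3, and Proposition 1 in Section 3.4.

### 3.1 Useful Lemmas

Let $x\sim\mu$ and $a,b,b'\in\Omega$. We use three elementary facts.

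- **(F1)** $cr^d\le\mu(B(a,r))\le Cr^d$ for $r\le1$, because $a+r(\Omega-a)\subset\Omega\cap B(a,r)$.
- **(F2)** Both $|a-x|$ and $|a-x|^2$ have densities at most $C$, by polar coordinates and $d\ge2$.
- **(F3)** The affine function $f(x,b,b')$ of $x$ has density at most $C/|b-b'|$.

Fix $\gamma\in(0,\frac12]$. A *scale* is a dyadic number in $[n^{\gamma-2},1]$. With $i,j,l$ distinct, define the sets of near ties
$$
P_i(s)=\{\{j,l\}:|f_{ijl}(X)|\le s\},\qquad E_i(s)=\{(j,l):-2s\le f_{ijl}(X)\le-s\}.
$$

**Lemma 1.** *Eventually, for all scales $s$ and all $i$, we have $|P_i(s)|,|E_i(s)|\le Cn^2s$. Moreover, any set of at most $k$ items meets at most $C\sqrt{k(n^2s+n^3s^2)}$ pairs of $P_i(s)$.*

**Lemma 2.** *Fix $r>0$. Let $s$ be a scale, and let $\psi:\Omega^3\to[-1,1]$ vanish unless $|f(a,b,b')|\le2s$ and $|b-b'|\ge r$. Put $\bar\psi(a,b)=\int\psi(a,b,b')\,d\mu(b')$. Define matrices with zero diagonal by*
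$$
M_{ij}=\frac1{n^2s}\sum_{l\ne i,j}\psi(x_i,x_j,x_l),\qquad K_{ij}=\frac{n-2}{n^2s}\bar\psi(x_i,x_j),\qquad \Xi=M-K.
$$
*Then $\|K\|_\infty\le C/n$. With probability $1-n^{-\omega(1)}$, where this bound is uniform in $s$ and $\psi$,*
$$
\|\Xi\|_2\le n^{-\gamma/3},\qquad\|\Xi\mathbf 1\|_\infty\le n^{-\gamma/3}.
$$

**Lemma 3.** *There is $c_0>0$ such that, eventually, for all scales $s\le c_0$, all $i$ and all unit vectors $u$,*
$$
\#\{(j,l)\in E_i(s):\langle x_l-x_j,u\rangle\ge c_0\}\ge c_0n^2s.
$$

Let $\nu$ be the finite measure on isosceles triples $(a,b,b')=(a,a+r\theta,a+r\theta')$, with $\theta,\theta'$ unit vectors, given by
$$
d\nu=\tfrac12r^{2d-3}p(a)p(a+r\theta)p(a+r\theta')\,da\,dr\,d\theta\,d\theta'.
$$
It is symmetric in $b,b'$, and $\nu(b=b')=0$. For integers $N\ge1$ put $\chi_N(b,b')=\min\{1,(N|b-b'|-1)_+\}$. A *weight* is a polynomial in $(a,b,b')$ times some $\chi_N$. Uniformly bounded vectors $u\in\mathbb R^n$ *converge weakly* to $\bar u\in L^\infty(\mu)$ if $\frac1n\sum_iu_i\varphi(x_i)\to\int\bar u\varphi\,d\mu$ for every continuous $\varphi$.

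**Lemma 4.** *Almost surely, the following holds along every sequence with $n\to\infty$ and scales $s\to0$. If $u,u'$ converge weakly to $\bar u,\bar u'$ and $w$ is a weight, then*
$$
\frac1{n^3s}\sum_i\sum_{(j,l)\in E_i(s)}w(x_i,x_j,x_l)\,u_iu'_j\ \longrightarrow\ \int w\,\bar u(a)\bar u'(b)\,d\nu .
$$
*The same holds with $u'_l$ and $\bar u'(b')$ in place of $u'_j$ and $\bar u'(b)$.*

**Lemma 5.** *Let $h:\Omega\to\mathbb R^d$ be bounded and measurable. If $\langle a-b,h(a)-h(b)\rangle=\langle a-b',h(a)-h(b')\rangle$ for $\nu$-almost every triple, then $h$ agrees almost everywhere with an infinitesimal similarity.*

For $H\in\mathbb R^{n\times d}$ we have $f_{ijl}(X+H)=f_{ijl}(X)+\ell_{ijl}(H)+f_{ijl}(H)$, where
$$
\ell_{ijl}(H)=2\langle x_l-x_j,h_i\rangle+2\langle x_j-x_i,h_j\rangle-2\langle x_l-x_i,h_l\rangle. \tag{1}
$$
The next lemma is the rigidity property that drives the iteration.

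**Lemma 6.** *For every $\eta>0$ there is $\beta=\beta(\mu,\gamma,\eta)>0$ such that the following holds eventually, for all scales $s\le\beta$. If $\|H\|_{2,\infty}\le1$ and*
$$
\sum_{(j,l)\in E_i(s)}[\ell_{ijl}(H)]_+\le\beta n^2s\qquad\text{for every }i,
$$
*then $\max_i|h_i-v(x_i)|\le\eta$ for some infinitesimal similarity $v$.*

### 3.2 Proof for the Initialization Phase

We show that for every $\delta_0>0$ one can choose $q$, then $\zeta$, then $\alpha$, so that eventually
$$
\|Y^0-g(X)\|_{2,\infty}\le\delta_0\quad\text{for a similarity }g\text{ of ratio in }[1,3]. \tag{2}
$$
We use the uniform law of large numbers over balls and over bounded Lipschitz functions.

**Bounding the rank errors.** Let $F(a,b)=\mu(B(a,|a-b|))$. It is Lipschitz by (F2). At most $kn+m+(C\sigma+o(1))n^2$ answers with anchor $i$ disagree with the true order. Each changes two entries of row $i$ of $R$ by $1/n$. Hence, eventually,
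$$
\frac1n\sum_j|R_{ij}-F(x_i,x_j)|\le C\alpha\qquad\text{for every }i. \tag{3}
$$
It follows that $|\rho_{jj'}-\rho(x_j,x_{j'})|\le C\alpha$, where $\rho(a,a')=\|F(a,\cdot)-F(a',\cdot)\|_{L^1(\mu)}$.

The function $\rho$ is Lipschitz. It is positive for $a\ne a'$, since $F(a,a)=0<F(a',a)$. By compactness, $|a-a'|\le\varpi(\rho(a,a'))$ for a nondecreasing function $\varpi$ with $\varpi(0+)=0$.

By (F1), at least $\lceil\zeta n\rceil$ sample points lie within $C\zeta^{1/d}$ of $x_j$. So every $j'\in V_j$ has $\rho(x_j,x_{j'})\le C(\zeta^{1/d}+\alpha)$. Together with (3), this gives
$$
\max_{i,j}|\widehat R_{ij}-F(x_i,x_j)|\le C\alpha/\zeta+C\varpi\big(C\zeta^{1/d}+C\alpha\big). \tag{4}
$$
The right side can be made as small as we wish.

**Bounding the hop counts.** Define $r_i$ by $\mu(B(x_i,r_i))=q$. By (F1), $c\bar r\le r_i\le C\bar r$ with $\bar r=q^{1/d}$. Fix a constant $\varepsilon>0$ such that $\varepsilon\le r_i^3/45$ for all $i$. Eventually the sample is $\varepsilon$-dense in $\Omega$.

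Consider an annulus around $x_i$ of width at least $\varepsilon$ whose outer sphere meets $\Omega$. By convexity it contains a ball of radius $\varepsilon/2$ centered in $\Omega$, so its mass is at least $c\varepsilon^d$. Make (4) smaller than half of this number. Then $\widehat R_{ij}\le\widehat R_{il}$ holds if $d_{ij}\le d_{il}-\varepsilon$, and fails if $d_{ij}\ge d_{il}+\varepsilon$. The same is true with $(q,r_i)$ in place of $(\widehat R_{il},d_{il})$.

Fix $i\ne j$. Write $r=r_i$ and $N_0=\lceil d_{ij}/r\rceil+1\le3/r$. Since $5N_0^2\varepsilon\le r$, there is a least $N\le N_0$ with $\sum_{u\le N}(r-5u\varepsilon)\ge d_{ij}$. Mark the first $N-1$ partial sums on the segment from $x_i$ to $x_j$. Replace each mark by a sample point within $\varepsilon$ of it.

For $u<N$, step $u$ of the resulting chain has length within $2\varepsilon$ of $r-5u\varepsilon$. The last step has length at most $r-5N\varepsilon+2\varepsilon$. Thus the first step is at most $r-\varepsilon$, and each later step is shorter than its predecessor by at least $\varepsilon$. The chain is allowed in (I2), so $N_{ij}\le N_0$.

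Conversely, step $u$ of any allowed chain has length at most $r+u\varepsilon$. Hence $d_{ij}\le N_{ij}r+N_0^2\varepsilon$. We conclude that
$$
|r_iN_{ij}-d_{ij}|\le2r_i. \tag{5}
$$

**Bounding the MDS error.** Some point of $\Omega$ is at distance at least $\frac12$ from $x_1$. For small $q$, (5) therefore gives $\lambda:=1/d_{1z}\in[1,3]$. Since $d_{i1}+d_{iz}\ge\frac13$, it also gives $w_i=\lambda r_i(1+O(\bar r))$. Thus $\widehat D_{ij}=\lambda^2d_{ij}^2+O(\bar r)$. With $X'=\lambda JX$,
$$
-\tfrac12J\widehat DJ=X'X'^T+\Delta,\qquad\|\Delta\|_\infty\le C\bar r,\qquad\|\Delta\|_2\le C\bar rn.
$$
Eventually $X'^TX'\succeq cnI$. For small $q$, Weyl's inequality then gives $\Lambda\succeq cnI$. Put $G=X'^TU\Lambda^{-1/2}$. We have
$$
Y^0=X'G+\Delta U\Lambda^{-1/2},\qquad G^TG=I-\Lambda^{-1/2}U^T\Delta U\Lambda^{-1/2}.
$$
The rows of $\Delta U\Lambda^{-1/2}$ have norm $O(\bar r)$, and $G$ is within $O(\bar r)$ of an orthogonal matrix. This proves (2) for small $q$.

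### 3.3 Proof for the Iteration Phase

Take $\delta_0$ small and dyadic. Write $\delta=\delta_t$, $Y=Y^t$ and $Z=Y^{t+1}$, and drop the superscript $t$ elsewhere. The induction hypothesis is
$$
\|Y-g(X)\|_{2,\infty}\le\delta\quad\text{for a similarity }g\text{ of ratio }\lambda\in[\tfrac12,4]. \tag{6}
$$
Put $\kappa=2(1+\sqrt d)$, and take $\beta$ from Lemma 6 with $\eta=1/(16\kappa)$. Let $s=\vartheta\delta$, where the dyadic constant $\vartheta\le\min\{\frac14,\beta\}$ is chosen below. Define
$$
\mathcal E=\delta+\frac\sigma\delta+\frac m{n^2\delta}+\sqrt{\frac k{n^2\delta}+\frac kn}.
$$
We show that the error is halved whenever
$$
\mathcal E\le\vartheta^2\qquad\text{and}\qquad s\ge n^{\gamma-2}. \tag{7}
$$

**Bounding the retained set.** By (6), $|f_{ijl}(Y)-\lambda^2f_{ijl}(X)|\le32\delta+8\delta^2\le40\delta$. So every pair in $Q_i$ belongs to $P_i(512\delta)$. By Lemma 1 and Assumption 2, this set has at most $Cn^2\delta$ pairs. The number of them with a flawed answer is at most
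$$
m+C\sqrt{k(n^2\delta+n^3\delta^2)}\le Cn^2\delta\,\mathcal E. \tag{8}
$$

Now let $(j,l)\in E_i(s)$. Then $|f_{ijl}(Y)|\le32s+40\delta\le50\delta$. Also $d_{il}-d_{ij}\ge s/2>\sigma$, by (7). Hence $(j,l)\in Q_i$ unless the answer for this pair is flawed.

**Bounding the loss.** The matrix $g(X)$ is feasible in step 3, and $|f_{ijl}(g(X)-Y)|\le4\delta^2$. An unflawed answer $j\prec_il$ has $f_{ijl}(X)\le2\sigma$, so it contributes at most $32\sigma+4\delta^2$ to $L_i(g(X))$. A flawed answer in $Q_i$ contributes at most $C\delta$. By (8) and the optimality of $Z$,
$$
\max_iL_i(Z)\le\max_iL_i(g(X))\le Cn^2\delta^2\mathcal E. \tag{9}
$$

**Bounding the new error.** Let $H=g^{-1}(Z)-X$, so that $\|H\|_{2,\infty}\le\kappa\delta$. We have
$$
f_{ijl}(Z)-f_{ijl}(Z-Y)=\lambda^2\big(f_{ijl}(X)+\ell_{ijl}(H)\big)+O(\delta^2).
$$
For $(j,l)\in E_i(s)$ it follows that
$$
[\ell_{ijl}(H)]_+\le4\big[f_{ijl}(Z)-f_{ijl}(Z-Y)\big]_++2s+C\delta^2.
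$$
Use this bound for pairs with unflawed answers, and $|\ell_{ijl}(H)|\le C\delta$ for the others. Lemma 1, (8) and (9) give, for every $i$,
$$
\sum_{(j,l)\in E_i(s)}\Big[\ell_{ijl}\Big(\frac H{\kappa\delta}\Big)\Big]_+\le Cn^2s\Big(\frac{\mathcal E}\vartheta+\vartheta\Big)\le C'\vartheta\,n^2s.
$$
Here $C'$ does not depend on $\vartheta$. Choose $\vartheta\le\beta/C'$. Lemma 6 yields an infinitesimal similarity $v(x)=v_0+Ax$ with $|h_i-\kappa\delta v(x_i)|\le\delta/16$ for all $i$.

We have $|v(x_i)|\le2$, and the sample covariance is at least $cI$. So $|v_0|+\|A\|_2\le C$. The map $g_1(x)=e^{\kappa\delta A}x+\kappa\delta v_0$ is a similarity of ratio $e^{O(\delta)}$. On $\Omega$ it equals $x+\kappa\delta v(x)+O(\delta^2)$. Therefore
$$
\|Z-g(g_1(X))\|_{2,\infty}\le4(\delta/16+C\delta^2)\le\delta/2
$$
for small $\delta_0$. Over all iterations the ratio changes by a factor $e^{O(\delta_0)}$. It starts in $[1,3]$, so it stays in $[\frac12,4]$. This proves (6) for $t+1$.

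**Choosing the constants.** Let $\vartheta_0$ be the value of $\vartheta$ for $\gamma=\frac12$. Fix $\delta_0\le\vartheta_0^2/4$, small enough for the preceding estimates. Then fix $q,\zeta,\alpha$ as in Section 3.2, with $\sqrt\alpha\le\vartheta_0^2/4$. Put
$$
\varepsilon_n(\gamma)=\sigma+(k+m+n^\gamma)/n^2.
$$
For a constant $C_1$, condition (7) with $\gamma=\frac12$ holds whenever $\delta\ge C_1\varepsilon_n(\frac12)$.

For general $\gamma$, suppose that $\delta\ge C_2\varepsilon_n(\gamma)$, where $C_2=C_2(\gamma)\ge2C_1$ is large. If $\delta\ge2C_1n^{-3/2}$, the preceding case applies. Otherwise both $\delta$ and $k/n\le n\delta$ are $o(1)$, so (7) holds for this $\gamma$ once $n$ is large.

Thus (6) holds up to and including the first $t_*$ with $\delta_{t_*}<C_2\varepsilon_n(\gamma)$. For $t\le t_*$ it gives $\operatorname{err}(Y^t)\le2\delta_t$. After $t_*$, the constraint in step 3 lets each row move by at most $2\sqrt d\,\delta_{t_*}$ in total. Hence $\operatorname{err}(Y^t)\le2(1+2\sqrt d)\delta_{t_*}$ for $t>t_*$. This proves Theorem 1. ∎

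### 3.4 Proof for Proposition 1

The argument extends the perturbation argument in [8]. Let $k'=\max\{k,m\}$ and
$$
\delta=c_1\max\{\sigma,(k'+1)/n^2\},
$$
with $c_1$ small. Tile $\mathbb R^d$ by cubes of side $\delta$. Obtain $X'$ from $X$ by independently resampling each of $x_1,\dots,x_{d+2}$ from $\mu$ conditioned on its cube. The adversary reports the exact answers of $X'$ if they satisfy Assumption 2 for $X$. Otherwise it reports the exact answers of $X$.

Every distance changes by at most $2\sqrt d\,\delta$. If $\delta=c_1\sigma$, no answer of $X'$ is flawed. In the other case, a changed answer involves a resampled point and has $|f_{ijl}(X)|\le C\delta$. By (F2), the expected number of changed answers is at most $Cn^2\delta=Cc_1(k'+1)$. With probability at least $1-Cc_1$ there are at most $k'$ of them, and then Assumption 2 holds.

Let $Y$ be the output of the estimator on the answers of $X'$. With probability at least $1-C\delta$, the $d+2$ cubes lie inside $\Omega$. In that case, given $X'$ and $Y$, the points $x_1,\dots,x_{d+2}$ are independent with densities at most $C\delta^{-d}$.

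Choose a unit vector $u\in\mathbb R^{d+2}$, depending only on $Y$, with $\sum_iu_i=0$ and $\sum_iu_iy_i=0$. Then $\sum_iu_ig(y_i)=0$ for every affine map $g$, so
$$
\Big|\sum_iu_ix_i\Big|\le\sqrt{d+2}\,\operatorname{err}(Y).
$$
Some $|u_i|$ is at least $(d+2)^{-1/2}$. Hence the left side is below $c_2\delta$ with conditional probability at most $Cc_2^d$. Choosing $c_1$ and $c_2$ small in terms of $\epsilon$ completes the proof. ∎

## Conclusion

We have determined how adversarial errors limit the ordinal embedding of random points, and given a polynomial-time algorithm that attains the limit. The optimal error has order $\sigma+(k+m)/n^2$ for $k\le\alpha n$, $m\le\alpha n^2$ and $\sigma\le\alpha$, provided that $k+m$ is at least a fixed power of $n$.

For smaller budgets our bounds may differ by a factor $n^\gamma$. The constants, including $\alpha$, depend on the dimension and the law of the points, and they are not explicit because the proof uses compactness. It remains open whether every outlier fraction below $1/4$ can be tolerated.

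## Appendix A. Proofs for the Useful Lemmas

Call a probability *negligible* if it is $n^{-\omega(1)}$. By the Borel–Cantelli lemma, polynomially many events with uniformly negligible failure probabilities hold together eventually.

### A.1 Proof for Lemma 1

Condition on $x_i$. Take two partitions of $\mathbb R$ into half-open intervals of length $2s$, shifted against each other by $s$. For $\{j,l\}\in P_i(s)$, the values $d_{ij}^2$ and $d_{il}^2$ share an interval in one of the partitions.

Fix a partition, and let $n_b$ count the values $d_{ij}^2$, $j\ne i$, in interval $b$. By (F2), each interval has probability at most $Cs$. We claim that, with negligible failure probability,
$$
\Sigma:=\sum_bn_b(n_b-1)^2\le C(n^2s+n^3s^2). \tag{10}
$$
By Chernoff's bound, we may assume that all $n_b\le B:=C(ns+\log^2n)$. If $ns\ge\log^2n$, then $\Sigma\le nB^2$ proves (10).

Otherwise $B=O(\log^2n)$. The second and third factorial moments of the $n_b$ give $\mathbb E\Sigma\le C(n^2s+n^3s^2)$. Multinomial counts are negatively associated, so Chernoff's bound applies to sums of bounded nondecreasing functions of the individual counts [7]. Apply it after truncating the counts at $B$. The summands are at most $B^3$ and $n^2s\ge n^\gamma$, so (10) follows.

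Suppose that a set of at most $k$ items has $k_b\le n_b$ members in interval $b$. The number of pairs within intervals that it meets is at most
$$
\sum_bk_b(n_b-1)\le\Big(\sum_bk_b\Big)^{1/2}\Big(\sum_bk_b(n_b-1)^2\Big)^{1/2}\le\sqrt{k\Sigma}.
$$
This proves the second assertion. Finally, $\sum_bn_b(n_b-1)\le\min\{\Sigma,\sqrt{n\Sigma}\}\le Cn^2s$. This bounds $|P_i(s)|$, and $|E_i(s)|\le|P_i(\min\{2s,1\})|$. ∎

### A.2 Proof for Lemma 2

The bound on $K$ is (F2). For $\Xi$ we use standard decoupling and the matrix Bernstein inequality [18, Theorem 1.6]. That inequality concerns independent centered $n\times n$ matrices $A_l$ with $\|A_l\|_2\le R$. If both $\sum_l\mathbb EA_lA_l^T$ and $\sum_l\mathbb EA_l^TA_l$ have norm at most $V$, then
$$
\mathbb P\Big(\Big\|\sum_lA_l\Big\|_2\ge u\Big)\le2n\exp\Big(-\frac{u^2}{2V+2Ru/3}\Big).
$$

Fix $T\subset\{1,\dots,n\}$. For $l\notin T$, let $G_l$ have entries $\psi(x_i,x_j,x_l)$ for distinct $i,j\in T$, and zeros elsewhere. Given $x_T=(x_i)_{i\in T}$, these matrices are independent. Put
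$$
\Xi^{(T)}=\frac1{n^2s}\sum_{l\notin T}\big(G_l-\mathbb E[G_l\mid x_T]\big).
$$

The number of nonzero entries in a row or column of $G_l$ is stochastically dominated by a binomial variable with mean at most $C_rns$. For rows this follows from (F2), and for columns from (F3). Put $B=2C_rns+\log^2n$. Replace $G_l$ by zero if one of these counts exceeds $B$, and call the result $\widetilde G_l$. A replacement has negligible probability. By Markov's inequality, the conditional means change by at most $n^{-5}$ in norm, outside an event of negligible probability.

We have $\|\widetilde G_l\|_2\le B$. By Cauchy–Schwarz, $\widetilde G_l\widetilde G_l^T$ is at most $B$ times the diagonal matrix of row counts. The same holds for $\widetilde G_l^T\widetilde G_l$ with column counts. Given $x_T$, every count has mean at most $Cns$, by (F2) applied to $x_l$.

We may therefore take $R=2B$ and $V=Cn^2sB$. Since $n^2s/B\ge c_rn^\gamma/\log^2n$, we get $\|\Xi^{(T)}\|_2\le n^{-\gamma/3}/16$ with negligible failure probability. Each row sum of $\widetilde G_l$ is at most $B$ in absolute value, with conditional second moment at most $CnsB$. So the scalar Bernstein inequality gives the same bound for $\|\Xi^{(T)}\mathbf 1\|_\infty$.

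For a uniformly random subset $T$ we have $\Xi=8\,\mathbb E_T\Xi^{(T)}$. Both norms above are always at most $2n^2$. By Markov's inequality, the fraction of sets $T$ that violate the bounds is at most $n^{-5}$, outside an event of negligible probability. Averaging over $T$ proves the lemma. ∎

### A.3 Proof for Lemma 3

Let $B(o,3r_0)\subset\Omega$. For $a\in\Omega$, choose a unit vector $\theta_0$ with $o-a=|o-a|\theta_0$, and put $r_1=|o-a|+2r_0$. Then $B(a+r_1\theta_0,r_0)\subset\Omega$ and $2r_0\le r_1\le1$. So $\Omega$ contains $a+r\theta$ whenever $|r-r_1|\le r_0/2$ and $\theta$ lies in the spherical cap $\Theta=\{|\theta-\theta_0|\le r_0/2\}$.

Since $d\ge2$, no nonzero linear function is constant on $\Theta$. By compactness and rotation invariance, there is $c_1>0$ such that, for every unit vector $u$, the pairs in $\Theta^2$ with $\langle\theta'-\theta,u\rangle\ge c_1$ have measure at least $c_1$.

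For such a pair take $b=a+r\theta$ and $b'=a+r'\theta'$, with $|r-r_1|\le r_0/4$ and $r'^2-r^2\in[s,2s]$. For small $s$, both points lie in $\Omega$ and $\langle b'-b,u\rangle\ge r_0c_1$. Hence, for a small $c_0$ and $s\le c_0$, the function
$$
\psi=\mathbf 1\{-2s\le f\le-s,\ \langle b'-b,u\rangle\ge2c_0\}
$$
satisfies $\int\bar\psi(a,b)\,d\mu(b)\ge2c_0s$ for all $a$ and $u$.

We have $\bar\psi/s\le C$. Hoeffding's inequality, conditionally on $x_i$, gives $(K\mathbf 1)_i\ge2c_0-o(1)$ with negligible failure probability. Lemma 2 then gives $(M\mathbf 1)_i\ge c_0$. Apply this to every $u$ in a finite $c_0$-net of the sphere, and use $|x_l-x_j|\le1$ to pass to all $u$. ∎

### A.4 Proof for Lemma 4

By linearity, it suffices to treat the countably many weights that are a monomial times some $\chi_N$, rescaled so that $|w|\le1$. Let $\psi=w\,\mathbf 1\{-2s\le f\le-s\}$ and $\mathcal K_s=\bar\psi/s$. By Lemma 2, the sum in the statement equals
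$$
\frac1{n^2}\sum_{i\ne j}\mathcal K_s(x_i,x_j)u_iu'_j+o(1).
$$
With $r=|a-b|$, polar coordinates give
$$
\mathcal K_s(a,b)=\int\frac1s\int_{r^2+s}^{r^2+2s}\tfrac12y^{(d-2)/2}\,w(a,b,a+\sqrt y\,\theta')\,p(a+\sqrt y\,\theta')\,dy\,d\theta'.
$$
These functions are uniformly bounded, and $w$ is continuous. Apply Lebesgue's differentiation theorem to $p$ on each ray, followed by Fubini's theorem and dominated convergence. This shows that $\mathcal K_s$ converges in $L^1(\mu\otimes\mu)$ to
$$
\mathcal K_0(a,b)=\tfrac12r^{d-2}\int w(a,b,a+r\theta')\,p(a+r\theta')\,d\theta'.
$$

Let $\Pi(a,b)$ be a polynomial with rational coefficients. Hoeffding's inequality for U-statistics shows that, almost surely and uniformly over scales,
$$
\frac1{n^2}\sum_{i\ne j}|\mathcal K_s-\Pi|(x_i,x_j)\le\|\mathcal K_s-\Pi\|_{L^1}+o(1).
$$
Weak convergence gives $n^{-2}\sum_{i\ne j}\Pi(x_i,x_j)u_iu'_j\to\iint\Pi\,\bar u(a)\bar u'(b)\,d\mu\,d\mu$. Such polynomials are dense in $L^1$. So the limit in the statement is $\iint\mathcal K_0\,\bar u(a)\bar u'(b)\,d\mu\,d\mu$, which is the claimed integral against $\nu$.

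For the second assertion, exchange $b$ and $b'$. The inner integral then runs over $[r^2-2s,r^2-s]$ and has the same limit, and $\nu$ is symmetric. ∎

### A.5 Proof for Lemma 5

The hypothesis says that
$$
\langle h(a+r\theta)-h(a),\theta\rangle=\langle h(a+r\theta')-h(a),\theta'\rangle \tag{11}
$$
for almost every $(a,r,\theta,\theta')$ whose three points lie in $\Omega$. Convolve $h$ with a smooth mollifier supported in a ball of radius $\epsilon$. By Fubini's theorem and continuity, the result $h_\epsilon$ satisfies (11) for all such triples in the open convex set $\Omega_\epsilon=\{a:\operatorname{dist}(a,\Omega^c)>\epsilon\}$.

Letting $r\to0$ shows that $\langle Dh_\epsilon(a)\theta,\theta\rangle=\lambda(a)$ does not depend on $\theta$. Next take $\theta'=-\theta$ and put $\varphi(r)=\langle h_\epsilon(a+r\theta),\theta\rangle$. Then $\varphi(r)+\varphi(-r)=2\varphi(0)$, so $\varphi''(0)=0$. Since $\varphi'(r)=\lambda(a+r\theta)$, the function $\lambda$ is constant.

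The field $u(x)=h_\epsilon(x)-\lambda x$ therefore has a skew-symmetric Jacobian. The array $\partial_i\partial_ju_l$ is symmetric in $(i,j)$ and antisymmetric in $(j,l)$, so it vanishes. Thus $h_\epsilon$ is an infinitesimal similarity on $\Omega_\epsilon$. These fields form a finite-dimensional space, and $h_\epsilon\to h$ locally in $L^1$, so the conclusion passes to $h$. ∎

### A.6 Proof for Lemma 6

Fix a realization on which Lemmas 1, 3 and 4 hold and the empirical measure converges to $\mu$. Assume also that the bounds of Lemma 2 hold for all large $n$ and all scales for
$$
\psi=\mathbf 1\{s\le|f|\le2s,\ |b-b'|\ge c_0\}. \tag{12}
$$
Almost every realization qualifies. Consider any sequence with $n\to\infty$, scales $s\to0$, $\|H\|_{2,\infty}\le1$ and
$$
\max_i\frac1{n^2s}\sum_{(j,l)\in E_i(s)}[\ell_{ijl}(H)]_+\to0. \tag{13}
$$
We show that, along a subsequence, $\max_i|h_i-v(x_i)|\to0$ for some infinitesimal similarity $v$. Write $\operatorname{Av}$ for $(n^3s)^{-1}\sum_i\sum_{(j,l)\in E_i(s)}$.

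**Identifying the weak limit.** Pass to a subsequence along which the columns of $H$ converge weakly to those of a bounded field $\bar h$. Put
$$
\bar\ell(a,b,b')=2\langle a-b,\bar h(a)-\bar h(b)\rangle-2\langle a-b',\bar h(a)-\bar h(b')\rangle.
$$
By (1) and Lemma 4, $\operatorname{Av}(w\,\ell(H))\to\int w\bar\ell\,d\nu$ for every weight $w$. By (13), this limit is nonpositive when $w\ge0$. Squares of polynomials are dense among nonnegative continuous functions, and $\nu(b=b')=0$. Hence $\bar\ell\le0$ almost everywhere for $\nu$.

Exchanging $b$ and $b'$ preserves $\nu$ and changes the sign of $\bar\ell$. So $\bar\ell=0$ almost everywhere, and Lemma 5 shows that $\bar h$ is an infinitesimal similarity $v$. Since $|\ell|=2\ell_+-\ell$, we also obtain $\operatorname{Av}(\chi_N|\ell(H)|)\to0$ for every $N$.

Let $H'$ have rows $h'_i=h_i-v(x_i)$, and let $\mathbf a\in\mathbb R^n$ have entries $|h'_i|$. The matrix $H'$ is uniformly bounded and converges weakly to zero. For $v(x)=v_0+(\lambda I+W)x$ we have $\ell_{ijl}(v(X))=2\lambda f_{ijl}(X)$, which is $O(s)$ on $E_i(s)$. By Lemma 1, both (13) and $\operatorname{Av}(\chi_N|\ell|)\to0$ remain true for $H'$.

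**Bounding the mean square error.** Take $N\ge2/c_0$. Multiply (1), for $H'$, by $\chi_N(x_j,x_l)\langle x_l-x_j,h'_i\rangle$ and apply $\operatorname{Av}$. The left side tends to zero. The terms containing $h'_j$ or $h'_l$ tend to zero by Lemma 4. Therefore
$$
\operatorname{Av}\big(\chi_N\langle x_l-x_j,h'_i\rangle^2\big)\to0.
$$
By Lemma 3, this average is at least $c_0^3|\mathbf a|^2/n$. Thus $|\mathbf a|/\sqrt n\to0$.

**Bounding the row-wise error.** Let $M=K+\Xi$ be the matrices of Lemma 2 for (12). For each $i$ with $h'_i\ne0$, apply Lemma 3 in the direction of $h'_i$. Each pair that it provides satisfies
$$
2c_0\mathbf a_i\le[\ell_{ijl}(H')]_++2(\mathbf a_j+\mathbf a_l).
$$
Sum over these pairs and use (13) for $H'$. This gives the entrywise inequality
$$
\mathbf a\le c_0^{-2}M\mathbf a+o(1)\mathbf 1.
$$
The matrix $M$ is nonnegative, with row sums at most $C$. Iterating $\tau=\lceil3/(2\gamma)\rceil$ times yields
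$$
\|\mathbf a\|_\infty\le c_0^{-2\tau}\|M^\tau\mathbf a\|_\infty+o(1).
$$
Now $M^\tau=\Xi^\tau+\sum_{r=0}^{\tau-1}M^rK\,\Xi^{\tau-1-r}$. We have $\|\Xi\|_2^\tau\le n^{-1/2}$, and $\|Ku\|_\infty\le C|u|/\sqrt n$ for every vector $u$. Hence
$$
\|M^\tau\mathbf a\|_\infty\le C_\gamma|\mathbf a|/\sqrt n\to0,
$$
and so $\max_i|h_i-v(x_i)|\to0$.

**Choosing $\beta$.** For an integer $N\ge1$, let $\mathcal A_N$ be the event that the assertion of the lemma holds with $\beta=1/N$ for all large $n$. If our realization belonged to no $\mathcal A_N$, we could pick one counterexample for each $N$, with $n$ increasing. These counterexamples would satisfy $s\to0$ and (13), contradicting what was just proved. Thus $\mathbb P(\bigcup_N\mathcal A_N)=1$.

Each $\mathcal A_N$ is invariant under finite permutations of $x_1,x_2,\dots$. By the Hewitt–Savage zero–one law, it has probability $0$ or $1$. So some $\mathcal A_N$ has probability $1$, and $\beta=1/N$ is the required deterministic constant. ∎
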